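# Contextual Dynamic Pricing with Partially Revealed Buyer Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a seller must learn about each buyer in order to price well for a heterogeneous population. Lykouris et al. (2025) showed that revealing each buyer's $d$-dimensional type after the round gives regret $\widetilde O(\sqrt{dT})$ for every population. We determine how far this feedback can be weakened. Suppose the seller sees the buyer's exact valuation and further linear measurements of the seller's choice, leaving $k\ge1$ dimensions hidden. For fixed $d$, the minimax regret is then $T^{3/4-1/(4k)}$ up to logarithmic factors. Thus $\sqrt T$ regret survives one hidden dimension but not two. Finally, when only valuations are revealed and $d$ is at least logarithmic, we show that the minimax regret for $K$ types is $\widetilde\Theta(\min\{\sqrt{KdT},\,d^{1/4}T^{3/4}\})$.

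## 1 Introduction

In contextual pricing with heterogeneous buyers, a seller offers one product in each of $T$ rounds. The product of round $t$ has a feature vector (context) $u_t\in\mathbb R^d$. Its buyer has a preference vector (type) $\theta_t$, drawn afresh from an unknown population $D_\star$, and buys if the price is at most the valuation $v_t=\langle u_t,\theta_t\rangle$. Regret is the revenue lost relative to a seller who knows $D_\star$.

Lykouris, Nietert, Okoroafor, Podimata and Zimmert (2025) introduced this model. When the seller sees only purchases and there are $K$ types, they prove regret bounds of $\widetilde O(K\sqrt{dT})$ and, for large $T$, $\Omega(\sqrt{KdT})$. When the vector $\theta_t$ is revealed after each round, they obtain $\widetilde O(\sqrt{dT})$ however many types there are (their Theorem 5.2).

The last guarantee requires very strong feedback. An auction can elicit a buyer's value for the product on sale, but this is a single linear function of the type. Each past valuation is a sample from a projection of $D_\star$, in a direction that may never recur. This leads to our question:

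> *How much of each buyer's type must the seller see to keep $\sqrt T$ regret, and what does it cost to see less?*

### 1.1 Our Contribution

**Our setting (Section 2).** After each round, the seller sees $m$ linear measurements of the type. One is the valuation, and the seller chooses the others at the start of the round. Thus $m=1$ means revealed valuations and $m=d$ means revealed types. Let $k=d-m$ be the number of hidden dimensions. Our main result is that, for fixed $d$, $k\ge1$ and arbitrary populations, the minimax regret is
$$\widetilde\Theta\big(T^{\frac34-\frac1{4k}}\big).$$

| Hidden dimensions $k$ | 0 (Lykouris et al.) | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Exponent of $T$ | $1/2$ | $1/2$ | $5/8$ | $2/3$ | $11/16$ | $3/4$ |

For example, exact valuations give $\widetilde O(\sqrt T)$ regret when $d=2$, even against adaptive contexts. When $d=3$, no posted price or menu of lotteries improves on the exponent $5/8$. To our knowledge, no lower bound above $\sqrt T$ was known for this model with revealed valuations.

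**The lower bound (Section 3).** We start from a population for which a whole interval of prices is optimal in every context. For each of about $\sqrt T$ contexts, we add a thin oscillating ridge with a random sign, which decides the best price there. A ridge nearly cancels under any projection that misses its direction. We arrange the directions so that every $m$-dimensional subspace passes near only logarithmically many of them.

**A matching algorithm (Section 4).** We split the demand at a price $p$ into smooth windows of dyadic widths lying below $p$. If $p$ is nearly optimal, a window of width $h$ has mass $O(h/p)$, and so its observations have small variance. Local polynomial regression learns scale $h$ at a cost of about $\sqrt{h^{1-k}T}$. Exponential weights over sparse populations learn all scales below $h$ at a cost of about $\sqrt h\,T^{3/4}$. The costs meet at $h=T^{-1/(2k)}$, which is the width of the ridges in the lower bound. No smoothness of $D_\star$ is assumed.

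**Revealed valuations in high dimension (Section 5).** For $m=1$ and $d\ge\log_2\min\{K,T\}$, we find the joint dependence on all parameters: $\widetilde\Theta(\min\{\sqrt{KdT},d^{1/4}T^{3/4}\})$. So the $\sqrt{KdT}$ lower bound of Lykouris et al. persists, up to logarithms, when every valuation is revealed, and it is then tight. Their proof uses the one-bit feedback, so a different construction is needed.

### 1.2 Related Work

Three lines of work are closest to ours.

**(I) Contextual pricing.** We take the model and benchmark from Lykouris et al. (2025), along with the use of exponential weights over a cover of finitely supported populations. Much of the remaining literature assumes one type plus context-independent noise. There, purchase feedback suffices for the optimal rate $\widetilde O(T^{2/3})$ under well-conditioned stochastic contexts (Xu and Wang, 2026). Our exponent with exact valuations exceeds $2/3$ as soon as $d\ge5$.

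**(II) Pricing with richer feedback.** Without contexts, revealing valuations lowers the regret from $T^{2/3}$ (Kleinberg and Leighton, 2003) to $\sqrt T$. Dai, Lin and Slivkins (2026) attain the latter rate with two-option menus. They observe that nearby near-optimal prices have little mass between them, and they exploit this through variance-aware estimates on a dyadic tree. Our Lemma 4.2 is a contextual form of that observation.

Devanur et al. (2016) and Xie et al. (2022) learn prices from valuations and a scalar covariate, under monotonicity and smoothness assumptions respectively. Cesa-Bianchi et al. (2017) use multiscale (chaining) algorithms to compete with Lipschitz policies. In our model the optimal price need not be continuous in the context.

**(III) Random coefficient regression.** Estimating the law of $\theta$ from pairs $(u,\langle u,\theta\rangle)$ is a classical inverse problem (Beran and Hall, 1992; Hoderlein et al., 2010; Holzmann and Meister, 2020). The rates there typically concern smooth densities and random designs. We allow singular populations and adaptive designs, and our loss is revenue.

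## 2 Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a ball, $\mathbb S^{d-1}$ for the unit sphere, and $x_+=\max\{x,0\}$. For a subspace $V$, $\Pi_V$ is the orthogonal projection and $\Pi_VD$ is the law of $\Pi_V\theta$ when $\theta\sim D$.

In Sections 3 and 4 and their proofs, $T$ is large in terms of $d$, the constants $c,C>0$ depend only on $d$, and $\widetilde O$ hides a factor $C(\log T)^C$. In Section 5, constants and powers of $\log T$ are absolute.

**Problem setup.** Types lie in $\Theta\subseteq[0,1]^d$ and contexts in $\mathcal U\subseteq\mathbb S^{d-1}$, with $\langle u,\theta\rangle\in[0,1]$ throughout. Fix $1\le m\le d$ and let $k=d-m$. Round $t$ proceeds as follows.

1. An adversary who knows the entire past chooses $u_t\in\mathcal U$.
2. The seller sees $u_t$, then chooses a price $p_t\in[0,1]$ and an $m$-dimensional subspace $V_t\ni u_t$.
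3. A type $\theta_t\sim D_\star$ is drawn independently, and the seller earns $p_t\mathbf 1\{\langle u_t,\theta_t\rangle\ge p_t\}$.
4. The seller observes $\Pi_{V_t}\theta_t$.

Since $u_t\in V_t$, the feedback determines the valuation and the purchase.

**Benchmark.** For a population $D$, let
$$\mathsf{dem}_D(p,u)=\mathbb P_{\theta\sim D}(\langle u,\theta\rangle\ge p),\qquad \mathsf{rev}_D(p,u)=p\,\mathsf{dem}_D(p,u).$$
Let $\mathsf{opt}_D(u)=\max_{p\in[0,1]}\mathsf{rev}_D(p,u)$ and $\mathsf{gap}_D(p,u)=\mathsf{opt}_D(u)-\mathsf{rev}_D(p,u)$. A subscript $\star$ refers to $D_\star$. The regret of a policy is $\mathbb E\sum_t\mathsf{gap}_\star(p_t,u_t)$. We write $\mathfrak R_m(T,d,K)$ for the minimax regret over populations with at most $K$ types, for the worst pair $(\Theta,\mathcal U)$. The value $K=\infty$ allows every population.

**Basic facts.** One-sided Lipschitzness of revenue takes the form
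$$p\,\mathsf{dem}_D(p-s,u)\le \mathsf{rev}_D((p-s)_+,u)+s\qquad(p\in[0,1],\ s\ge0).\tag{1}$$
Indeed, the left side is at most $s$ if $p\le s$. Otherwise it equals $\mathsf{rev}_D(p-s,u)+s\,\mathsf{dem}_D(p-s,u)$.

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use three standard bounds:

- $\mathrm{KL}\le\chi^2$.
- (Chernoff) A sum $\Sigma$ of independent $[0,1]$-valued variables has $\mathbb P(\Sigma\ge2\mathbb E\Sigma+y)\le e^{-y}$.
- (DKW; Massart, 1990) The empirical CDF of $n$ samples has uniform error above $y$ with probability at most $2e^{-2ny^2}$.

All our lower bounds use the following form of Assouad's (1983) lemma, proved in Appendix A. For $\sigma\in\{\pm1\}^N$, let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped.

**Lemma 2.1 (Testing reduction).** *Let $w_1,\dots,w_N$ be distinct contexts. Let $(D_\sigma)_{\sigma\in G}$ be populations indexed by a set $G\subseteq\{\pm1\}^N$ with $|G|\ge\frac34 2^N$. Suppose that for every $\sigma\in G$:*

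*(a) $\mathsf{gap}_{D_\sigma}(p,w_j)+\mathsf{gap}_{D_{\sigma^j}}(p,w_j)\ge\Delta$ for all $p$ and all $j$ with $\sigma^j\in G$;*

*(b) $\sum_{j:\sigma^j\in G}\mathrm{KL}(\Pi_VD_\sigma\,\|\,\Pi_VD_{\sigma^j})\le N/(4T)$ for every $m$-dimensional $V$ that contains one of the contexts.*

*If contexts are i.i.d. uniform on $\{w_j\}$, then every policy has regret at least $\Delta T/8$ on some $D_\sigma$.*

## 3 A Lower Bound for Every Choice of Measurements

We first show that two hidden dimensions rule out $\sqrt T$ regret. The lemmas of this section are proved in Appendix B.

**Theorem 3.1.** *If $k\ge1$, then*
$$\mathfrak R_m(T,d,\infty)\ \ge\ \mathfrak R_m(T,d,T^3)\ \ge\ \frac{c\,T^{3/4-1/(4k)}}{\log T}.$$
*This holds with contexts drawn i.i.d. from a known distribution.*

Like Kleinberg and Leighton (2003), we perturb a revenue plateau. Here the plateau must be present in all contexts at once. Let $\mathbf e=(1,\dots,1)/\sqrt d$, $\theta_0=\mathbf e/4$, and $\mathcal U=\{u\in\mathbb S^{d-1}:\langle u,\mathbf e\rangle\ge5/6\}$.

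**Lemma 3.2 (Flat base population).** *There are $c_0>0$, $\varrho\in(0,1/100]$, and a population $D_0$ on $[0,1]^d$ with the following properties. It has a density, which is at least $c_0$ on $B(\theta_0,5\varrho)$. For every $u\in\mathcal U$, valuations lie in $[0,1]$ and every price in $[1/8,1/2]$ is optimal.*

Take $\Theta=\operatorname{supp}D_0$ and set $\delta=T^{-1/(2k)}$. Next we choose contexts so that no subspace is close to many of them. This is a metric version of the subspace-evasive sets of Pudlák and Rödl (2004).

**Lemma 3.3 (Evasive contexts).** *There are $w_1,\dots,w_N\in\mathcal U$, pairwise at distance at least $\delta$, such that $c\sqrt T\le N\le C\sqrt T$ and, for every $m$-dimensional subspace $V$,*
$$\sum_j\big(1+\operatorname{dist}(w_j,V)/\delta\big)^{-(k+1)}\le C\log T.$$

Our perturbations are localized ridgelets (Candès, 1999). Fix a smooth cutoff $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $B(\theta_0,3\varrho)$ and is supported in $B(\theta_0,4\varrho)$. Fix a nonzero smooth $\Phi$ supported in $[-1,1]$, and let $\Psi=\Phi^{(d)}$. Since $\Psi$ is nonzero and has integral zero, we may scale it so that it takes both values $\pm1$.

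Let $h=c_1\delta$ for a constant $c_1\le\varrho$ chosen below. Given offsets $b_j$, define
$$F_j(\theta)=h\,\zeta(\theta)\,\Psi\Big(\frac{\langle w_j,\theta\rangle-b_j}{h}\Big),\qquad g_j=\partial_{w_j}F_j.$$
Then $\int g_j=0$ and $|g_j|\le C$. For a function $f$, write $f^V(y)=\int_{V^\perp}f(y+y')\,dy'$ for its marginal on $V$.

**Lemma 3.4 (Ridges cancel under projection).** *Let $1\le\dim V<d$ and $\alpha=\operatorname{dist}(w_j,V)$. With $C$ independent of $c_1$ and $b_j$,*
$$\|F_j^V\|_\infty\le Ch\,(1+\alpha/h)^{-d},\qquad \|g_j^V\|_{L^2(V)}^2\le Ch\,(1+\alpha/h)^{1-2d}.$$

**Lemma 3.5 (Superposing ridges).** *There are offsets with $|b_j-\langle w_j,\theta_0\rangle|\le\varrho$, and a constant $C_1=C_1(d,c_1)$, such that at least three quarters of all $\sigma\in\{\pm1\}^N$ satisfy*
$$\Big\|\sum_j\sigma_jg_j\Big\|_\infty\le C_1\sqrt{Nh}\,\log T.$$

*Proof of Theorem 3.1.* Let $G$ be the set of signs from Lemma 3.5. For $\sigma\in G$, obtain $D_\sigma$ by adding $\kappa\sum_j\sigma_jg_j$ to the density of $D_0$, where
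$$\kappa=\frac{c_2}{\sqrt{Nh}\,\log T}.$$
If $c_2\le c_0/(2C_1)$, this is a probability distribution on $\Theta$ with density at least $c_0/2$ on $B(\theta_0,5\varrho)$. We verify the conditions of Lemma 2.1, choosing first $c_1$ and then $c_2$.

**Separation.** The divergence theorem gives
$$\int_{\langle w_j,\theta\rangle\ge p}g_i=-\langle w_i,w_j\rangle\int_{\langle w_j,\theta\rangle=p}F_i .$$
Any two contexts make an acute angle, so $\operatorname{dist}(w_i,\mathbb Rw_j)\ge\|w_i-w_j\|/2$. At most $C2^{l(d-1)}$ contexts lie within $2^l\delta$ of $w_j$. By Lemma 3.4 with $V=\mathbb Rw_j$, the terms with $i\ne j$ have total magnitude at most
$$Ch\sum_{l\ge0}2^{l(d-1)}\big(h/(2^l\delta)\big)^d\le Cc_1^dh.$$
Writing $Z_j(p)=\int_{\langle w_j,\theta\rangle=p}\zeta$, we obtain for all $p\in[0,1]$
$$\Big|\mathsf{rev}_{D_\sigma}(p,w_j)-\mathsf{rev}_{D_0}(p,w_j)+\sigma_j\kappa h\,p\,Z_j(p)\Psi\Big(\frac{p-b_j}h\Big)\Big|\le Cc_1^d\kappa h.\tag{2}$$

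If $|p-b_j|\le h$, then $p$ is within $2\varrho$ of $\langle w_j,\theta_0\rangle\in[5/24,1/4]$. Such a price is optimal for $D_0$ and has $Z_j(p)\ge c$. Choosing one with $\Psi((p-b_j)/h)=-\sigma_j$ gives
$$\mathsf{opt}_{D_\sigma}(w_j)\ge\mathsf{opt}_{D_0}(w_j)+(c-Cc_1^d)\kappa h,$$
and the same holds for $\sigma^j$. At any common price $p$, the signed terms in (2) cancel, so
$$\mathsf{rev}_{D_\sigma}(p,w_j)+\mathsf{rev}_{D_{\sigma^j}}(p,w_j)\le2\,\mathsf{opt}_{D_0}(w_j)+2Cc_1^d\kappa h.$$
For small $c_1$, condition (a) therefore holds with $\Delta=c\kappa h$.

**Information.** The densities of $\Pi_VD_\sigma$ and $\Pi_VD_{\sigma^j}$ differ by $\pm2\kappa g_j^V$, which is supported in $\Pi_VB(\theta_0,4\varrho)$. The fiber over any point of that set contains a $k$-dimensional ball of radius $\varrho$ inside $B(\theta_0,5\varrho)$. Hence both densities are at least $c$ there.

Now use $\mathrm{KL}\le\chi^2$ and Lemmas 3.4 and 3.3, noting that $h\le\delta$ and $2d-1\ge k+1$:
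$$\sum_{j:\sigma^j\in G}\mathrm{KL}(\Pi_VD_\sigma\|\Pi_VD_{\sigma^j})\le C\kappa^2\sum_j\|g_j^V\|_{L^2(V)}^2\le C\kappa^2h\log T\le \frac{Cc_2^2}N .$$
Since $N^2\ge cT$, condition (b) holds for small $c_2$. Lemma 2.1 gives regret at least
$$c\,T\kappa h=\frac{c\,c_2\,T\sqrt{h/N}}{\log T}\ge \frac{c'\,T^{3/4-1/(4k)}}{\log T}.$$

**Finite support.** Fix a policy and a population $D_\sigma$ that is hard for it. Let $\widehat D$ be the empirical measure of $T^3$ draws from $D_\sigma$. With probability at least $1-1/T$, none of these draws is selected twice in $T$ rounds. So, averaged over $\widehat D$, the sequence of buyers is within total variation $1/T$ of an i.i.d. sequence from $D_\sigma$. This changes $\mathbb E\sum_t\mathsf{gap}_{D_\sigma}(p_t,u_t)$ by at most $1$.

By DKW and a union bound over the contexts, $\mathbb E\sup_{p,j}|\mathsf{gap}_{\widehat D}(p,w_j)-\mathsf{gap}_{D_\sigma}(p,w_j)|\le C\sqrt{\log T/T^3}$. Hence some realization of $\widehat D$ satisfies the same lower bound up to an additive constant. ∎

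**Remark 3.6 (Menus do not help).** Suppose the seller may offer any menu of lotteries to a myopic, risk-neutral buyer who can decline and who breaks ties by a fixed rule. The buyer's choice is a function of $v_t$. By Myerson's (1981) payment identity, some randomized posted price earns at least as much as the menu at every valuation. A seller who sees valuations can therefore simulate any menu policy, and all our lower bounds for $m=1$ apply to menus. In particular, the $\widetilde O(\sqrt T)$ guarantee of Dai et al. (2026) cannot extend to this model when $d\ge3$.

## 4 An Algorithm with Optimal Dependence on $T$

We now match the lower bound with a statistically optimal, but computationally inefficient, algorithm. Besides the valuation, it essentially needs only the first $m-1$ coordinates of each type. The lemmas of this section are proved in Appendix C.

**Theorem 4.1.** *If $k\ge1$, Algorithm 1 has regret $\widetilde O(T^{3/4-1/(4k)})$ for every population and every adaptive adversary.*

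### 4.1 Splitting Demand into Scales

Let $\varepsilon=1/T$ and $\mathcal P=\{0,\varepsilon,\dots,1\}$. Let $\eta$ be the power of two in $(\frac12T^{-1/(2k)},T^{-1/(2k)}]$, so that $\eta\ge4\varepsilon$. The set of scales is $\mathcal H=\{1,\frac12,\dots,\eta\}$.

**Measurements.** Split $\theta=(x,z)\in[0,1]^{m-1}\times[0,1]^{k+1}$. Write $u_t=(a_t,\rho_t\omega_t)$ with $\rho_t\in[0,1]$ and $\omega_t\in\mathbb S^k$, using a fixed $\omega_t$ if $\rho_t=0$. The seller chooses $V_t=\mathbb R^{m-1}\times\mathbb R\omega_t$, and so observes $x_t$ and $\langle\omega_t,z_t\rangle$.

Round $\rho_t$ and the entries of $a_t$ toward zero to multiples of $\varepsilon/d$. The resulting vector $\bar u_t=(\bar a_t,\bar\rho_t\omega_t)$ lies in $V_t$ and has norm at most $1$. It satisfies $|\langle u_t-\bar u_t,\theta\rangle|\le\varepsilon$ on $[0,1]^d$.

**Windows.** Let $L=\lceil\log_2(8T)\rceil$, and let $S$ be the CDF of the mean of $L$ independent uniform variables on $[0,1]$. Set $S_{h,p}(v)=S(2+(v-p)/h)$. This smooth step is $0$ for $v\le p-2h$ and $1$ for $v\ge p-h$. Define
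$$\psi_{h,p}=S_{2h,p}-S_{h,p},\qquad \chi_p=S_{\eta,p}-S_{\varepsilon,p}.$$
Both take values in $[0,1]$, and $\psi_{h,p}$ is supported in $[p-4h,p-h]$. For $v\ge-1$, telescoping gives
$$S_{\varepsilon,p}(v)=1-\sum_{h\in\mathcal H}\psi_{h,p}(v)-\chi_p(v).\tag{3}$$

Let $\mathbb E_\star$ denote expectation over a fresh $\theta\sim D_\star$. We work with the smoothed revenue and gap
$$r_t(p)=p\,\mathbb E_\star S_{\varepsilon,p}(\langle\bar u_t,\theta\rangle),\qquad\gamma_t(p)=\mathsf{opt}_\star(u_t)+3\varepsilon-r_t(p).$$

**Lemma 4.2 (Good prices have light windows).** *For every round $t$, $p\in\mathcal P$ and $h\in\mathcal H$:*

*(i) $0\le\mathsf{gap}_\star((p-3\varepsilon)_+,u_t)\le\gamma_t(p)$, and $\min_{q\in\mathcal P}\gamma_t(q)\le4\varepsilon$.*

*(ii) If $|\langle u'-\bar u_t,\theta\rangle|\le h/2$ on $[0,1]^d$, then $p\,\mathbb E_\star\psi_{h,p}(\langle u',\theta\rangle)\le\gamma_t(p)+5h$.*

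*(iii) $p\,\mathbb E_\star\chi_p(\langle\bar u_t,\theta\rangle)\le\gamma_t(p)+5\eta$.*

Part (ii) covers nearby contexts as well as the current one. This is why each window ends a distance $h$ below $p$: an atom at an optimal price can be heavy, but a small change of context cannot move it into the window.

### 4.2 Wide Windows via Local Regression

At scale $h$, partition $\mathbb R^{k+1}$ into half-open cubes of side $h/(11d)$. Call those that meet $\mathbb S^k$ *cells*; there are at most $Ch^{-k}$ of them. A *task* $i=(h,Q,p,a,\rho)$ consists of a scale, a cell at that scale, a price in $\mathcal P$, and a possible value of $(\bar a_t,\bar\rho_t)$. There are at most $T^C$ tasks. The target and responses of task $i$ are
$$g_i(\omega)=\mathbb E_\star\psi_{h,p}(\langle a,x\rangle+\rho\langle\omega,z\rangle),\qquad Y_{s,i}=\psi_{h,p}(\langle a,x_s\rangle+\rho\langle\omega_s,z_s\rangle).$$
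The seller can compute $Y_{s,i}$ after round $s$, and its conditional mean is $g_i(\omega_s)$.

Identify each cell with $[0,1)^{k+1}$ by translation and scaling. Let $n=\binom{L+k}{k+1}$ be the number of monomials of degree less than $L$ in these coordinates. Let $\mathcal F$ be the finite set of polynomials of degree less than $L$ that are positive on the cell and whose coefficients are multiples of $\varepsilon/(4n)$ with $\ell_1$-norm at most $T$. We use the Poisson quasi-likelihood estimate
$$\hat f_{t,i}\in\arg\min_{f\in\mathcal F}\sum_{s<t:\ \omega_s\in Q}\big(f(\omega_s)-Y_{s,i}\log f(\omega_s)\big),\qquad \hat g_{t,i}=\min\{\hat f_{t,i},1\}.$$

**Lemma 4.3 (Local regression).** *There are numbers $\tau_{t,h}$, determined by the contexts, such that always $\sum_t\tau_{t,h}^2=\widetilde O(h^{-k})$. With probability at least $1-1/T$, for all $t$ and all tasks $i=(h,Q,p,a,\rho)$ with $\omega_t\in Q$,*
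$$|\hat g_{t,i}(\omega_t)-g_i(\omega_t)|\le2\tau_{t,h}\sqrt{\sup\nolimits_Qg_i}+3\tau_{t,h}^2 .$$

Because $\tau_{t,h}$ does not depend on $p$, the number of candidate prices costs only a logarithm.

### 4.3 The Narrowest Window via Sparse Models

Let $K_0=\lceil\sqrt T\rceil$. Let $\mathcal D$ be the set of empirical measures of $K_0$ points from $\{0,\varepsilon^3,\dots,1\}^d$, so that $\log|\mathcal D|=\widetilde O(\sqrt T)$.

**Lemma 4.4 (Sparse approximation).** *Let $\tau_0^2=C\log T/K_0$. There is $D^\circ\in\mathcal D$ such that, for all $p\in\mathcal P$ and $\|u\|\le1$,*
$$\big|\mathbb E_{D^\circ}\chi_p(\langle u,\theta\rangle)-\mathbb E_\star\chi_p(\langle u,\theta\rangle)\big|\le2\tau_0\sqrt{\mathbb E_\star\chi_p(\langle u,\theta\rangle)}+3\tau_0^2 .$$

In the algorithm, all models share the regression estimates. Each model supplies only the last term of (3).

> **Algorithm 1: Multiscale pricing with partially revealed types**
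>
> Set $\lambda=\frac14(\eta\sqrt T)^{-1/2}\le\frac12$ and $W_1(D)=1$ for all $D\in\mathcal D$. In each round $t$:
>
> 1. Observe $u_t$. For $p\in\mathcal P$, set $A_t(p)=1-\sum_{h\in\mathcal H}\hat g_{t,i(h,p)}(\omega_t)$. Here $i(h,p)=(h,Q,p,\bar a_t,\bar\rho_t)$, and $Q$ is the cell at scale $h$ containing $\omega_t$.
> 2. For each $D\in\mathcal D$, let $q_t(D)$ maximize $\hat r^D_t(p)=p\,\big(A_t(p)-\mathbb E_D\chi_p(\langle\bar u_t,\theta\rangle)\big)$ over $\mathcal P$. Set $G_t(D)=q_t(D)\,A_t(q_t(D))$.
> 3. Sample $D_t$ from $\mu_t(D)\propto W_t(D)e^{\lambda G_t(D)}$. Post $p_t=(q_t(D_t)-3\varepsilon)_+$ and observe $\Pi_{V_t}\theta_t$.
> 4. Set $\ell_t(D)=q_t(D)\,\chi_{q_t(D)}(\langle\bar u_t,\theta_t\rangle)$ and $W_{t+1}(D)=W_t(D)e^{\lambda G_t(D)}(1-\lambda\ell_t(D))$.

The update is an optimistic second-order multiplicative rule (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014). It pays only for the part of the reward that is not known in advance.

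**Lemma 4.5 (Model aggregation).** *On every trajectory and for every $D\in\mathcal D$,*
$$\sum_t\Big((G_t-\ell_t)(D)-\mathbb E_{\mu_t}[G_t-\ell_t]\Big)\le\frac{\log|\mathcal D|}\lambda+\lambda\sum_t\ell_t(D).$$

*Proof of Theorem 4.1.* Let $R=\sqrt\eta\,T^{3/4}$, so that $\sqrt{T/2}\le R\le T^{3/4-1/(4k)}$. Let $J=|\mathcal H|+1$. Define $\hat r_t^{D_\star}$ by the formula in Step 2.

Work first on the event of Lemma 4.3. Replacing $\omega_t$ by another point of its cell at scale $h$ changes $\langle\bar u_t,\theta\rangle$ by at most $h/11$. Lemma 4.2(ii) thus gives $p\sup_Qg_{i(h,p)}\le\gamma_t(p)+5h$. Combine this with (3) and Lemmas 4.2(iii), 4.3 and 4.4, using $p\le\sqrt p$. For $D\in\{D^\circ,D_\star\}$ and all $p\in\mathcal P$,
$$|\hat r_t^D(p)-r_t(p)|\le\sum_h\Big(2\tau_{t,h}\sqrt{\gamma_t(p)+5h}+3\tau_{t,h}^2\Big)+2\tau_0\sqrt{\gamma_t(p)+5\eta}+3\tau_0^2.$$
Since $2\tau\sqrt\gamma\le\gamma/(2J)+2J\tau^2$, the right side is at most $\gamma_t(p)/2+e_t$, where
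$$e_t=5\sum_h\big(\tau_{t,h}\sqrt h+J\tau_{t,h}^2\big)+5\big(\tau_0\sqrt\eta+J\tau_0^2\big).$$
By Cauchy–Schwarz, $k\ge1$ and $\eta^{-k}\le2^k\sqrt T$, we always have
$$\sum_te_t=\widetilde O\Big(\sqrt{\eta^{1-k}T}+\eta^{-k}+T\sqrt{\eta/K_0}+T/K_0\Big)=\widetilde O(R).\tag{4}$$

Because $\gamma_t(p)-\gamma_t(q)=r_t(q)-r_t(p)$, the error bound implies, for $p,q\in\mathcal P$ and $D\in\{D^\circ,D_\star\}$,
$$\gamma_t(p)\le3\gamma_t(q)+2\big(\hat r_t^D(q)-\hat r_t^D(p)\big)+4e_t.\tag{5}$$
Write $q_t^\circ=q_t(D^\circ)$ and $\hat p_t=q_t(D_t)$. Apply (5) with $D=D^\circ$, $p=q_t^\circ$, and $q$ a minimizer of $\gamma_t$. Then apply it with $D=D_\star$, $p=\hat p_t$ and $q=q_t^\circ$. This gives
$$\gamma_t(q_t^\circ)\le12\varepsilon+4e_t,\qquad\gamma_t(\hat p_t)\le36\varepsilon+16e_t+2\big(\hat r_t^{D_\star}(q_t^\circ)-\hat r_t^{D_\star}(\hat p_t)\big).\tag{6}$$
We always have $\gamma_t\le2$ and $|\hat r_t^D|\le J+1$. So when we sum (6) over $t$ and take expectations, the failure event adds only $O(J)$.

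It remains to bound the last term of (6). The type $\theta_t$ is independent of the past and of Steps 1 and 2. Hence the conditional mean of $(G_t-\ell_t)(D)$ is $\hat r_t^{D_\star}(q_t(D))$. Taking expectations in Lemma 4.5 with $D=D^\circ$, and using Lemma 4.2(iii),
$$\mathbb E\sum_t\big(\hat r_t^{D_\star}(q_t^\circ)-\hat r_t^{D_\star}(\hat p_t)\big)\le\frac{\log|\mathcal D|}\lambda+5\lambda\eta T+\lambda\,\mathbb E\sum_t\gamma_t(q_t^\circ).$$
The first two terms are $\widetilde O(R)$ by the choice of $\lambda$. The third is $\widetilde O(R)$ by (4) and (6). Therefore $\mathbb E\sum_t\gamma_t(\hat p_t)=\widetilde O(R)$, and Lemma 4.2(i) completes the proof. ∎

## 5 Revealed Valuations in High Dimension

We now take $m=1$ and let the dimension grow. A logarithmic dimension already gives the limiting exponent $3/4$, and in this regime we can also determine the dependence on $K$ and $d$.

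**Theorem 5.1.** *If $K\ge2$, $T\ge2$ and $\log_2\min\{K,T\}\le d\le T$, then*
$$\mathfrak R_1(T,d,K)=\widetilde\Theta\Big(\min\big\{\sqrt{KdT},\ d^{1/4}T^{3/4}\big\}\Big).$$

The proof is in Appendix D. The upper bound follows from exponential weights over sparse models. The lower bound needs exact cancellation, since exact valuations could otherwise tell the finitely many types apart. We therefore place the types on a hypercube and replace ridges by parities. A context that sums $r$ coordinates sees the parity of those coordinates and no other parity of size $r$.

Following Lykouris et al. (2025), we gain the factor $\sqrt d$ by placing independent instances on disjoint coordinates. A greedy coupling, as in Kocaoglu et al. (2017), keeps the number of types small.

**Remark 5.2 (Valuations versus types).** For $K\le\min\{2^d,\sqrt{T/d}\}$, revealed valuations give regret $\widetilde\Theta(\sqrt{KdT})$. Revealed types give $\widetilde O(\sqrt{\min\{K,d\}T})$, by Theorem 5.2 of Lykouris et al. The two kinds of feedback are thus separated by a factor $\widetilde\Omega(\sqrt{\max\{K,d\}})$.

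## 6 Discussion

We have shown that, in fixed dimension, the $\sqrt T$ guarantee for revealed types extends to exactly one hidden dimension. We have also found the optimal exponent for every larger number.

Three questions remain. First, our seller commits to all $m$ measurements of a buyer before seeing any of them. For $m\ge2$, Theorem 3.1 does not cover a seller who adapts to the same buyer's earlier answers. Second, we do not know the optimal dependence on $K$ when $d\ge3$ is fixed and $K$ is a small power of $T$. Finally, Algorithm 1 enumerates exponentially many models, and we do not know whether its rate can be attained in polynomial time.

# Appendix

## A Proofs for Section 2

### A.1 Testing Reduction (Proof of Lemma 2.1)

Let $P_\sigma$ be the law of the seller's random seed and observations under $D_\sigma$. Let $E=\{(\sigma,j):\sigma,\sigma^j\in G\}$, so that $|E|\ge N2^N/2$. The chain rule gives
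$$\mathrm{KL}(P_\sigma\|P_{\sigma^j})=\mathbb E_\sigma\sum_t\mathrm{KL}(\Pi_{V_t}D_\sigma\|\Pi_{V_t}D_{\sigma^j}).$$
By (b), the sum of these divergences over $E$ is at most $N2^N/4$, so their average is at most $1/2$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^j})$ over $E$ is at most $1/2$.

Let $p_{t,j}$ be the price the policy would post in round $t$ if $u_t=w_j$. It is a function of the seed and the earlier observations. The regret under $D_\sigma$ equals $\frac1N\sum_{t,j}\mathbb E_\sigma\mathsf{gap}_{D_\sigma}(p_{t,j},w_j)$. Integrating (a) against the measure $\min\{P_\sigma,P_{\sigma^j}\}$ gives
$$\mathbb E_\sigma\mathsf{gap}_{D_\sigma}(p_{t,j},w_j)+\mathbb E_{\sigma^j}\mathsf{gap}_{D_{\sigma^j}}(p_{t,j},w_j)\ge\Delta\big(1-\mathrm{TV}(P_\sigma,P_{\sigma^j})\big).$$
Sum over $t$ and $E$, which counts each term twice. The regrets of all $\sigma\in G$ add up to at least $T\Delta|E|/(4N)\ge2^N\Delta T/8$, and $|G|\le2^N$. ∎

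## B Proofs for Section 3

### B.1 Flat Base Population (Proof of Lemma 3.2)

Let $\xi$ be uniform on $B(\frac34\mathbf e,\frac1{8\sqrt d})$. Then $\xi\in[0,1]^d$, and $\langle u,\xi\rangle\in[1/2,7/8]$ for $u\in\mathcal U$. Independently, let $s\in[1/8,1]$ satisfy $\mathbb P(s\ge y)=1/(8y)$ for $y\in[1/8,1]$. Let $D_0$ be the law of $s\xi$.

We have $\mathbb P(s\ge y)\le1/(8y)$ for all $y>0$. Conditioning on $\xi$ gives $\mathsf{rev}_{D_0}(p,u)\le\mathbb E\langle u,\xi\rangle/8$. Equality holds for $p\in[1/8,1/2]$, because then $p/\langle u,\xi\rangle\in[1/8,1]$.

If $f$ is the density of $\xi$, then $D_0$ has density $\mathbb E[s^{-d}f(\theta/s)]$. For $\theta$ near $\theta_0$ and $s$ near $1/3$, the point $\theta/s$ lies in the support of $f$. Every neighborhood of $1/3$ has positive probability under $s$, which gives $c_0$ and $\varrho$. ∎

### B.2 Evasive Contexts (Proof of Lemma 3.3)

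Let $X$ be a maximal $\delta$-separated subset of $\mathcal U$. It has size of order $\delta^{-(d-1)}$.

The part of $\mathbb S^{d-1}$ within distance $y$ of a subspace $V$ of codimension $k$ has area at most $Cy^k$. By comparing areas, for each $l\ge0$ at most $C2^{lk}\delta^{-(m-1)}$ points of $X$ lie within $2^l\delta$ of $V$. Summing over dyadic distances,
$$\sum_{w\in X}\big(1+\operatorname{dist}(w,V)/\delta\big)^{-(k+1)}\le C\delta^{-(m-1)}.$$

Keep each point of $X$ independently with probability $\delta^{m-1}$. By Chebyshev's inequality, with probability at least $3/4$ the number kept is of order $\delta^{-k}=\sqrt T$. For fixed $V$, the displayed sum restricted to the kept points has mean at most $C$.

The projections $\Pi_V$ have a $\delta$-net in operator norm of size at most $T^C$. By the Chernoff bound, with probability at least $3/4$ the restricted sum is at most $C\log T$ on the whole net. Passing from any $V$ to its net point changes each distance by at most $\delta$, and hence each summand by a factor of at most $2^{k+1}$. ∎

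### B.3 Ridges Cancel under Projection (Proof of Lemma 3.4)

Put $\vartheta(\theta)=(\langle w_j,\theta\rangle-b_j)/h$. Then
$$F_j=h\,\zeta\,\Psi(\vartheta),\qquad g_j=\zeta\,\Psi'(\vartheta)+h\,(\partial_{w_j}\zeta)\,\Psi(\vartheta).$$
Consider any $f=\varphi\,\Upsilon^{(d)}(\vartheta)$ with $\varphi\in\{\zeta,\partial_{w_j}\zeta\}$ and $\Upsilon\in\{\Phi,\Phi'\}$. Trivially $|f^V|\le C$.

If $\alpha>0$, let $\nu=\Pi_{V^\perp}w_j/\alpha$. This is a unit vector in $V^\perp$ with $\langle w_j,\nu\rangle=\alpha$, so $\Upsilon^{(d)}(\vartheta)=(h/\alpha)^d\,\partial_\nu^d[\Upsilon(\vartheta)]$. Integrating by parts $d$ times within each fiber gives $|f^V|\le C(h/\alpha)^d$.

Together these give $|f^V|\le C(1+\alpha/h)^{-d}$. This proves the first claim and shows that $|g_j^V|\le C(1+\alpha/h)^{-d}$.

Every $\theta$ in the support of $g_j$ has $\|\theta\|\le1$ and $|\langle w_j,\theta\rangle-b_j|\le h$. Hence $g_j^V$ is supported in
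$$\{y\in V:\ \|y\|\le1,\ |\langle\Pi_Vw_j,y\rangle-b_j|\le h+\alpha\}.$$
This set has volume at most $C(h+\alpha)$. For $\alpha\le1/2$ this follows from $\|\Pi_Vw_j\|\ge1/2$, and otherwise it is trivial. Multiplying the volume by the squared uniform bound gives the second claim. ∎

### B.4 Superposing Ridges (Proof of Lemma 3.5)

Constants here may depend on $c_1$. Since $k\ge1$, we have $Nh\ge c$.

Draw the numbers $b_j-\langle w_j,\theta_0\rangle$ independently and uniformly from $[-\varrho,\varrho]$. A fixed $\theta$ satisfies $|\langle w_j,\theta\rangle-b_j|\le2h$ with probability at most $2h/\varrho$. Apply the Chernoff bound on an $h$-net of the unit ball, of size at most $T^C$. This yields offsets for which every $\theta$ lies in the support of at most $C(Nh+\log T)\le C'Nh\log T$ of the functions $g_j$.

Fix these offsets and draw $\sigma$ uniformly. Take an $(h/N)$-net of the unit ball, again of size at most $T^C$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $|\sum_j\sigma_jg_j|\le C\sqrt{Nh}\log T$ on the net. The sum is $(CN/h)$-Lipschitz and supported in the unit ball, so passing to all points adds at most $C$. ∎

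## C Proofs for Section 4

### C.1 Good Prices Have Light Windows (Proof of Lemma 4.2)

Write $v=\langle u_t,\theta\rangle$ and $\bar v=\langle\bar u_t,\theta\rangle$. Since $|v-\bar v|\le\varepsilon$,
$$\mathbf 1\{v\ge p\}\le S_{\varepsilon,p}(\bar v)\le\mathbf 1\{v\ge p-3\varepsilon\}.$$
With (1), this gives $\mathsf{rev}_\star(p,u_t)\le r_t(p)\le\mathsf{rev}_\star((p-3\varepsilon)_+,u_t)+3\varepsilon$. The upper bound proves the first part of (i). The lower bound proves the second, because rounding an optimal price down to $\mathcal P$ loses at most $\varepsilon$.

Now let $X_h=\mathbf 1\{\bar v\ge p-5h\}-S_{\varepsilon,p}(\bar v)$, which is nonnegative. By (1),
$$p\,\mathbb E_\star X_h\le\mathsf{opt}_\star(u_t)+5h+\varepsilon-r_t(p)\le\gamma_t(p)+5h.$$
If $\psi_{h,p}(\langle u',\theta\rangle)>0$, then $p-5h\le\bar v\le p-h/2\le p-2\varepsilon$, and so $X_h=1$. Thus $\psi_{h,p}(\langle u',\theta\rangle)\le X_h$, proving (ii). Part (iii) follows from $\chi_p(\bar v)\le X_\eta$. ∎

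### C.2 Local Regression (Proof of Lemma 4.3)

**Polynomial approximation.** The function $S$ is a unit step convolved $L$ times with the uniform density on $[0,1/L]$. Each derivative replaces one convolution by $L$ times a difference. Hence $|S^{(j)}|\le(2L)^j$ for $j\le L$, where for $j=L$ we mean a Lipschitz bound on $S^{(L-1)}$. It follows that $|\psi_{h,p}^{(j)}|\le2(2L/h)^j$.

Fix a task $i$ and a type $\theta$. In cell coordinates, the argument $\langle a,x\rangle+\rho\langle\omega,z\rangle$ is a constant plus a linear form whose coefficients have $\ell_1$-norm at most $h/11$. Expand $\psi_{h,p}$ around the constant to degree $L-1$. On the cell, the remainder is at most
$$2(2L/11)^L/L!\le2(2e/11)^L\le2\cdot2^{-L}\le\varepsilon/4.$$
The coefficients of the resulting polynomial have $\ell_1$-norm at most $2e^{2L/11}\le T-1$.

Average over $\theta\sim D_\star$. Round the coefficients toward zero to multiples of $\varepsilon/(4n)$, which changes values by less than $\varepsilon/4$. Then add $\varepsilon/2$. We obtain $f_i\in\mathcal F$ with
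$$g_i<f_i\le g_i+\varepsilon\quad\text{on }Q.\tag{7}$$

**Error on past rounds.** We use the standard exponential-moment analysis of maximum likelihood (e.g., Zhang, 2006). Fix $f\in\mathcal F$ and a round $s$ with $\omega_s\in Q$. Evaluate all functions at $\omega_s$, and condition on the past and on $u_s$.

Put $\mathcal L_s(f)=f-Y_{s,i}\log f$ and $q=\sqrt{f/f_i}$. By convexity of $y\mapsto q^y$ on $[0,1]$ and by (7),
$$\mathbb E\,q^{Y_{s,i}}\le1+g_i(q-1)\le\exp(f_iq-f_i+\varepsilon).$$
Multiplying by $e^{(f_i-f)/2}$ gives
$$\mathbb E\exp\Big(\tfrac12\big(\mathcal L_s(f_i)-\mathcal L_s(f)\big)+\tfrac12\big(\sqrt f-\sqrt{f_i}\big)^2-\varepsilon\Big)\le1.$$
The running product of these exponentials is therefore a nonnegative supermartingale.

Let $\mathcal I$ be the set of tasks. By the maximal inequality and a union bound over $i$ and $f$, with probability at least $1-1/T$ all these products stay below $T|\mathcal I||\mathcal F|$. The cumulative loss of $\hat f_{t,i}$ is at most that of $f_i$. On this event, for all $t$ and $i$,
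$$\sum_{s<t:\ \omega_s\in Q}\Big(\sqrt{\hat f_{t,i}(\omega_s)}-\sqrt{f_i(\omega_s)}\Big)^2\le\beta:=2+2\log(T|\mathcal I||\mathcal F|)=\widetilde O(1).\tag{8}$$

**Defining $\tau_{t,h}$.** We adapt the binning argument of Russo and Van Roy (2013). Fix a scale $h$ and a cell $Q$. For $\omega_t\in Q$, let $\phi_t\in\mathbb R^n$ be its vector of monomials, so that $1\le\|\phi_t\|^2\le n$. For a set $B$ of such rounds, let
$$Z(B)=\tfrac14\varepsilon^4I+\sum_{s\in B}\phi_s\phi_s^\top.$$
Assign the rounds in order to bins $B_1,B_2,\dots$. Round $t$ goes to the first bin whose current contents $B$ satisfy $\phi_t^\top Z(B)^{-1}\phi_t>1$; an empty bin always qualifies. Let $b_t$ be the index of that bin, and set $\tau_{t,h}^2=2\beta/b_t$.

Each insertion more than doubles $\det Z(B)$. The total growth of this determinant is at most $(1+4T^5)^n$, so each bin holds at most $n\log_2(1+4T^5)$ rounds. Therefore
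$$\sum_{t:\,\omega_t\in Q}\tau_{t,h}^2\le2\beta\,n\log_2(1+4T^5)\,(1+\log T)=\widetilde O(1).$$
Summing over cells gives $\sum_t\tau_{t,h}^2=\widetilde O(h^{-k})$.

**Error on the current round.** Write $\tau=\tau_{t,h}$ and $\bar g=\sup_Qg_i$. Note that $\tau^2\ge4\varepsilon$. If $b_t=1$, then $\tau\ge1$ and the claim is trivial.

Otherwise there are $b_t-1\ge b_t/2$ earlier bins. They are disjoint, so the current contents $B$ of one of them contribute at most $\tau^2$ to the sum in (8). For $y,y'\ge0$ we have $|y-y'|\le|\sqrt y-\sqrt{y'}|\,(2\sqrt{y'}+|\sqrt y-\sqrt{y'}|)$. Hence
$$\sum_{s\in B}\big(\hat f_{t,i}(\omega_s)-f_i(\omega_s)\big)^2\le\tau^2\big(2\sqrt{\bar g+\varepsilon}+\tau\big)^2.$$
Let $\nu$ be the coefficient vector of $\hat f_{t,i}-f_i$, so that $\|\nu\|\le2T$. Round $t$ did not enter $B$, which means $\phi_t^\top Z(B)^{-1}\phi_t\le1$. By Cauchy–Schwarz,
$$|\hat f_{t,i}(\omega_t)-f_i(\omega_t)|\le\sqrt{\nu^\top Z(B)\nu}\le\varepsilon+\tau\big(2\sqrt{\bar g+\varepsilon}+\tau\big).$$
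Adding the error $\varepsilon$ from (7) and using $\varepsilon\le\tau^2/4$ gives the bound $2\tau\sqrt{\bar g}+3\tau^2$. Clipping at $1$ cannot increase the error, since $g_i\le1$. ∎

### C.3 Sparse Approximation (Proof of Lemma 4.4)

Draw $K_0$ types from $D_\star$. Fix $(p,u)$ and let $b=\mathbb E_\star\chi_p(\langle u,\theta\rangle)$, which also bounds the variance. By Bernstein's inequality, the empirical mean is within $\sqrt{2b}\,\tau_0+\tau_0^2$ of $b$, except with probability $2e^{-K_0\tau_0^2}$. If the constant in $\tau_0^2$ is large enough, some sample satisfies this for all $p\in\mathcal P$ and all $u$ in an $\varepsilon^3$-net of the unit ball. Round that sample to the grid to obtain $D^\circ$.

The function $\chi_p$ is $4LT$-Lipschitz. Rounding a type, or moving $u$ to the net, thus changes its value by at most $4LT\sqrt d\,\varepsilon^3\le\varepsilon$. For general $u$, the total error is at most $\sqrt{2(b+\varepsilon)}\,\tau_0+\tau_0^2+3\varepsilon$. Since $\varepsilon\le\tau_0^2/4$, this is at most $2\tau_0\sqrt b+3\tau_0^2$. ∎

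### C.4 Model Aggregation (Proof of Lemma 4.5)

Let $\Sigma_t=\sum_DW_t(D)$ and $\Sigma_t'=\sum_DW_t(D)e^{\lambda G_t(D)}$. Then
$$\frac{\Sigma_t}{\Sigma'_t}=\mathbb E_{\mu_t}e^{-\lambda G_t}\ge e^{-\lambda\mathbb E_{\mu_t}G_t},\qquad\frac{\Sigma_{t+1}}{\Sigma_t'}=1-\lambda\mathbb E_{\mu_t}\ell_t\le e^{-\lambda\mathbb E_{\mu_t}\ell_t}.$$
Hence $\log\Sigma_{T+1}\le\log|\mathcal D|+\lambda\sum_t\mathbb E_{\mu_t}[G_t-\ell_t]$.

In the other direction, $\ell_t\in[0,1]$ and $\log(1-y)\ge-y-y^2$ on $[0,1/2]$. So
$$\log\Sigma_{T+1}\ge\log W_{T+1}(D)\ge\lambda\sum_t(G_t-\ell_t)(D)-\lambda^2\sum_t\ell_t(D).$$
Comparing the two bounds proves the lemma. ∎

## D Proofs for Section 5

Let $\bar K=\min\{K,\sqrt{T/d}\}\ge1$. The claimed rate is $\sqrt{\bar KdT}$.

### D.1 Proof of Theorem 5.1, Upper Bound

Let $n=\lceil\bar K\rceil$ and $\varepsilon=1/T$. Let $\mathcal D$ consist of the distributions with at most $n$ atoms in $\{0,\varepsilon/d,\dots,1\}^d$ whose weights are multiples of $\varepsilon/n$. Then $\log|\mathcal D|=\widetilde O(\bar Kd)$.

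For $D\in\mathcal D$, define the policy $\pi_D(u)=(p-\varepsilon)_+$, where $p$ maximizes $\mathsf{rev}_D(\cdot,u)$. The valuation reveals the realized revenue of every policy. Hedge (Freund and Schapire, 1997) therefore has expected regret $O(\sqrt{T\log|\mathcal D|})$ against each fixed $\pi_D$.

Let $D'$ have at most $n$ atoms. Round it to some $D\in\mathcal D$, changing valuations by at most $\varepsilon$ and weights by at most $\varepsilon$ in total. Put $\Delta(u)=\varepsilon+\sup_p|\mathsf{dem}_{D'}(p,u)-\mathsf{dem}_\star(p,u)|$. Then $\mathsf{dem}_D(p,u)\le\mathsf{dem}_\star(p-\varepsilon,u)+\Delta(u)$, and the same holds with $D$ and $D_\star$ exchanged. Two applications of (1) give
$$\mathsf{gap}_\star(\pi_D(u),u)\le2\Delta(u)+2\varepsilon.$$

If $\bar K=K$, take $D'=D_\star$. Otherwise, let $D'$ be the empirical measure of $n$ draws from $D_\star$, independent of the interaction, and average the Hedge guarantee over $D'$. By DKW applied at each $u_t$, the comparator's expected total gap is $O(T/\sqrt n)=O(\sqrt{\bar KdT})$. ∎

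### D.2 Proof of Theorem 5.1, Lower Bound

**Small $\bar K$.** Suppose $\bar K<28\cdot4^7$. Use the $d$ coordinate vectors as contexts, and let $b=\frac1{16}\sqrt{d/T}$. For $\sigma\in\{\pm1\}^d$, take two types $\theta^\pm$ with entries $\theta^\pm_j=(3\pm\sigma_j)/4$ and masses $1/2\pm b$. This is essentially the two-type instance of Lykouris et al. (2025).

In context $j$, the valuation is $1$ with probability $1/2+b\sigma_j$ and is $1/2$ otherwise. The optimal revenues for the two signs sum to $1+b$, while the revenues at a common price sum to at most $1$. The divergence is at most $32b^2\le d/(4T)$. Lemma 2.1 with $\Delta=b$ gives regret $\Omega(\sqrt{dT})$, as required.

**The parity construction.** Now let $r\ge7$ be the largest integer with $4r4^r\le\bar K$. Since $\bar K\le2^d$, we have $2r\le d$. Form $B=\lfloor d/(2r)\rfloor$ disjoint blocks of $2r$ coordinates.

For each block $l$ and each $r$-element subset $X$ of it, use the context $\mathbf 1_X/\sqrt r$. There are $M=\binom{2r}r$ contexts per block and $N=BM$ in all. Given signs $\sigma_{l,X}$, define for $z\in\{0,1\}^{2r}$
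$$s_l(z)=\sum_X\sigma_{l,X}(-1)^{\sum_{i\in X}z_i}.$$
Set
$$\Lambda=\log(8B4^r),\qquad A=\min\big\{M,\lceil\sqrt{2M\Lambda}\rceil\big\},\qquad b=\sqrt{N/(32T\Lambda)}.$$
Let $G$ be the set of $\sigma$ with $|s_l(z)|\le A$ for all $l$ and $z$. By Hoeffding's inequality and a union bound, $|G|\ge\frac342^N$.

Since $BM^2\le d\bar K^2\le T$, we have $bA\le\frac12\sqrt{BM^2/T}\le\frac12$. Also $\sum_zs_l(z)=0$. So for $\sigma\in G$, each
$$Q_l(z)=4^{-r}\big(1+b\,s_l(z)\big)$$
is a probability distribution.

**Coupling the blocks.** Write $Q_l(z)=4^{-r}(1-bA)+4^{-r}b\,(A+s_l(z))$. The first part is the same in all blocks, and we couple it diagonally using $4^r$ atoms.

In every block, the second part consists of $A4^r\le16^r$ units of mass $4^{-r}b$. Whenever $H$ units remain in each block, each block has a point holding at least $\lceil H/4^r\rceil$ of them. Combine these points into one atom of that many units, and remove the units. Each step multiplies $H$ by at most $1-4^{-r}$, so $3r4^r$ steps exhaust the mass.

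We obtain a random binary vector with block marginals $Q_l$, with unused coordinates set to zero. Divide it by $\sqrt r$. Define $D_\sigma$ by giving its law weight $1-a$ and giving the type $(1,\dots,1)/\sqrt r$ weight $a$, where $a$ is chosen below. This population has at most $(3r+1)4^r+1\le K$ types.

**Information.** Under the uniform measure, the parity of $X'\ne X$ has mean zero given the coordinates in $X$, because $X'\setminus X$ is nonempty. Put $\pi_j=(1-a)2^{-r}\binom rj$. In context $(l,X)$, the valuation therefore has mass
$$\pi_j\big(1+b\,\sigma_{l,X}(-1)^j\big)\quad\text{at } j/r,\qquad j=0,\dots,r,$$
plus an additional mass $a$ at $1$. This law depends only on $\sigma_{l,X}$. Flipping that sign gives divergence at most $4b^2/(1-b)\le8b^2\le N/(4T)$. This verifies condition (b) of Lemma 2.1.

**Separation.** Let $\mathsf{rev}_0$ be the revenue function of this law when $b=0$. For $a=0$, the price $1/r$ is strictly better than the price $1$. For $a=1$, the price $1$ is uniquely optimal. By continuity, we can choose $a\in(0,1)$ so that both $1$ and some $j^*/r$ with $1\le j^*<r$ are optimal. Their common revenue $R$ is at least $\mathsf{rev}_0(\lceil r/2\rceil/r)\ge1/4$.

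The demand at $j^*/r$ is $Rr/j^*$, and the demand at $(j^*+1)/r$ is at most $Rr/(j^*+1)$. Hence $\pi_{j^*}\ge Rr/(j^*(j^*+1))$.

The identity $\sum_{i\ge j}(-1)^i\binom ri=(-1)^j\binom{r-1}{j-1}$ shows that the revenue at price $j/r$ under $D_\sigma$ is
$$\mathsf{rev}_0(j/r)+b\,\sigma_{l,X}\,\varphi_j,\qquad\varphi_j=(-1)^j(j/r)^2\pi_j.$$
We have $|\varphi_{j^*}|\ge1/(8r)$ and $|\varphi_r|\le2^{-r}\le1/(16r)$. The optimal revenues for the two signs thus sum to at least $2R+b|\varphi_{j^*}-\varphi_r|\ge2R+b/(16r)$. At a common price, the two revenues sum to at most $2R$. This verifies condition (a) with $\Delta=b/(16r)$.

Lemma 2.1 gives regret at least $bT/(128r)=\widetilde\Omega(\sqrt{NT})$. Finally, $B\ge d/(4r)$, $M\ge4^r/(2r+1)$ and $4^r\ge\bar K/(16(r+1))$. Hence $N=\widetilde\Omega(\bar Kd)$, and the regret is $\widetilde\Omega(\sqrt{\bar KdT})$. ∎
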